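\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\rp}{\tilde{\mathfrak{p}}}
\newcommand{\e}{\tilde{\mathfrak{e}}}
\newcommand{\ob}{\tilde{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dG}{\ud^{(G_1)}}
\newcommand{\dP}{\ud^{(P)}}
\newcommand{\dW}{\ud^{(W)}}
\DeclareMathOperator{\LL}{LL}
\DeclareMathOperator{\Var}{Var}

\title{Frequentistic approximations to Bayesian prevision under arbitrary priors:
sharp rates and minimal conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

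\noindent\textbf{Abstract}
Let $q_n$ be the posterior distribution and $\e_n$ the empirical measure after $n$ terms of an exchangeable sequence. Cifarelli, Dolera and Regazzini (2016) bounded the almost sure rate at which $q_n$ merges with $\delta_{\e_n}$, and the predictive law of $m$ observations with $\e_n^m$. Their method needs the normalized Glivenko--Cantelli error to have an integrable supremum. We show that, for distances generated by bounded classes of functions, almost sure Glivenko--Cantelli rates pass to the posterior with the same constant under \emph{every} prior. For the Wasserstein distance of order one on an unbounded space, the rate $\sqrt{\log\log n/n}$ passes to the posterior under all priors with a given mean measure if and only if that measure integrates $|x|^2/\log\log|x|$. For the Prokhorov distance, we replace the rates $(\log n/n)^{1/4}$ and $(\log n/n)^{1/8}$ by $\frac12\sqrt{\log n/n}$ and $\frac{m}{\sqrt2}\sqrt{\log\log n/n}$, under weaker hypotheses. Both new rates are optimal, and so are the first constant and, for $m=1$, the second.

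\section{Introduction}

A statistician who judges the observations $\ob_1,\ob_2,\dots$ exchangeable expects that, with enough data, prevision will be governed by observed frequencies and no longer by the prior. The theorems of de Finetti (1937) and Doob (1949) confirm this for every prior, but say nothing about speed. The present paper asks whether the \emph{speed} of this merging can also be guaranteed without conditions on the prior. All statements are made under the law of the exchangeable sequence itself.

The starting point is the work of Cifarelli, Dolera and Regazzini (2016), henceforth CDR, whose arXiv numbering is used here. Their main result has three versions, according to the distance adopted.
\begin{itemize}
\item Theorem 3 of CDR concerns a distance built from a series of test functions. It gives the rate $\sqrt{\log\log n/n}$, with constant $\sqrt2$ for the posterior.
\item Theorem 4 of CDR gives the same rate for the Gini--Monge--Wasserstein distance on $\R$, if $\ob_1$ has a moment of order $2+\delta$. The constant is $\int[2\tilde F(1-\tilde F)]^{1/2}\ud x$, where $\tilde F$ is the distribution function of the directing measure $\rp$.
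\item Theorem 5 of CDR concerns the Prokhorov distance in a locally compact setting. If a certain functional $\Pi_r(\rp)$ is integrable, it gives the rate $(\log n/n)^{1/4}$ for the posterior and $(\log n/n)^{1/8}$ for the predictive distributions.
\end{itemize}
All three proofs first establish
\begin{equation}\label{eq:dom}
\E\Big[\sup_n b_n\,\ud(\rp,\e_n)\Big]<\infty
\end{equation}
for a norming sequence $b_n$, and then use a lemma of Blackwell and Dubins (1962). Dolera and Regazzini (2019) made this a general theorem for Wasserstein distances of any order $p$, with the $p$-th moment version of \eqref{eq:dom} as hypothesis. They verified it on $\R^d$, for $p>d/2$, under moments of order $2p+\delta$. For the one-step predictive distribution and the uniform distance over a class of sets, see Berti, Crimaldi, Pratelli and Rigo (2009) and Berti, Pratelli and Rigo (2018). The latter also treat the iterated logarithm norming.

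Condition \eqref{eq:dom} is an average over all the laws that the prior considers possible. It can therefore fail because of laws which the data will soon rule out. The idea of this paper is to let the data do so. One compares the odd-numbered observations with the even-numbered ones, and stops as soon as the two halves disagree too much. The stopping rule does not involve $\rp$, and up to the stopping time \eqref{eq:dom} holds with a bound that is independent of the prior.

For bounded distances this removes \eqref{eq:dom} altogether (Theorems \ref{thm:transfer} and \ref{thm:bounded}). For the Wasserstein distance of order one, a single obstruction remains, namely the tail of the predictive distribution (Theorem \ref{thm:G}). This leads to a necessary and sufficient moment condition (Theorem \ref{thm:iff}) and, on the line, to the best constant (Corollary \ref{cor:line}). The Prokhorov distance needs a finer comparison of the two halves, which yields the optimal rates (Theorem \ref{thm:P} and Proposition \ref{prop:sharp}).

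Section \ref{sect:prel} fixes the notation and states the known results that are used. Section \ref{sect:main} presents the new results, and Section \ref{sect:proofs} proves them.

\section{Preliminaries}\label{sect:prel}

The first two subsections describe the framework of CDR in a shortened notation. The third collects four tools from the literature.

\subsection{Exchangeability and prevision}

Let $(\X,\ud)$ be a Borel subset of a complete separable metric space, and put $|x|:=\ud(x,x_0)$ for a fixed $x_0\in\X$. Write $[\X]$ for the space of probability measures (p.m.'s) on $\X$, and $\mu(f)$ for $\int f\,\ud\mu$. A prior is a p.m.\ $q$ on $[\X]$. It determines the law $\rho:=\int\p^\infty q(\ud\p)$ of the coordinates $\ob_1,\ob_2,\dots$ of $\X^\infty$, and the \emph{mean measure} $\overline\p:=\int\p\,q(\ud\p)$, which is the law of $\ob_1$. The empirical measures $\e_n:=n^{-1}\sum_{i\le n}\delta_{\ob_i}$ converge weakly, $\rho$-a.s., to a random p.m.\ $\rp$ with law $q$. Given $\rp$, the observations are i.i.d.\ with law $\rp$.

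Expectations under $\rho$ and $\p^\infty$ are denoted by $\E$ and $\E_\p$, and $\E_n:=\E[\,\cdot\mid\ob_1,\dots,\ob_n]$. The posterior $q_n$ is the conditional law of $\rp$ given $\ob_1,\dots,\ob_n$. The predictive distribution of the next $m$ observations is $p_{n,m}:=\int\p^m q_n(\ud\p)$. Finally, put $\LL x:=\log\log\max\{x,e^e\}$ and
\[
\lambda_n:=\sqrt{\frac{\LL n}{n}},\qquad \ell_n:=\sqrt{\frac{\log n}{n}},\qquad
\e_N':=\frac1N\sum_{i\le N}\delta_{\ob_{2i-1}},\qquad \e_N'':=\frac1N\sum_{i\le N}\delta_{\ob_{2i}}.
\]

\subsection{Probability distances}

A countable, uniformly bounded class $\F$ of Borel functions defines the pseudo-distance
\[
\ud_\F(\mu,\nu):=\sup_{f\in\F}|\mu(f)-\nu(f)|.
\]
The Fortet--Mourier, Kolmogorov and total variation distances have this form. So does the distance $\dW(\mu,\nu):=\sum_k2^{-k}|\mu(g_k^*)-\nu(g_k^*)|$ of CDR, where the $g_k^*$ are certain $[0,1]$-valued functions. Of its companions on $[[\X]]$ and $[\X^m]$, only the following property is needed (CDR, Subsection 4.4):
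\begin{equation}\label{eq:W}
\max\Big\{\dW(q_n,\delta_{\e_n}),\ \tfrac1m\,\dW(p_{n,m},\e_n^m)\Big\}\le\E_n[\dW(\rp,\e_n)].
\end{equation}

The Gini--Monge--Wasserstein distance $\dG(\mu,\nu)$ is the infimum of $\int\ud(x,y)\,\gamma(\ud x\,\ud y)$ over the couplings $\gamma$ of $\mu$ and $\nu$. By the Kantorovich--Rubinstein theorem, it is also the supremum of $\mu(f)-\nu(f)$ over the $1$-Lipschitz functions.

The Prokhorov distance is denoted by $\dP$. For $r>0$ let $B^r:=\{x:\ud(x,B)\le r\}$. By Strassen's theorem (Dudley (2002), Section 11.6),
\begin{equation}\label{eq:T}
T_r(\mu,\nu):=\sup_{B\text{ closed}}[\mu(B)-\nu(B^r)]=\min_\gamma\gamma\{(x,y):\ud(x,y)>r\}.
\end{equation}
Thus $T_r$ is symmetric, jointly convex and lower semicontinuous, and $T_{r+r'}(\mu,\nu)\le T_r(\mu,\eta)+T_{r'}(\eta,\nu)$. Moreover,
\begin{equation}\label{eq:PT}
\dP\le\max\{r,T_r\},\qquad\text{and}\qquad \dP<r\ \text{ implies }\ T_r\le r.
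\end{equation}

As in CDR, each of $\dG$ and $\dP$ is lifted to $[[\X]]$ by taking the distance of the same name on $[\X]$ as ground distance. To compare laws on $\X^m$, one identifies $(x_1,\dots,x_m)$ with $m^{-1}\sum_i\delta_{x_i}$ and uses the lifted distance.

\subsection{Four classical tools}

\textbf{(A)} \emph{The Blackwell--Dubins (1962) lemma.} If $Z_n\ge0$ are random variables on $\X^\infty$, then $\liminf\E_nZ_n\ge\liminf Z_n$ a.s. If $\sup_nZ_n$ is integrable, then also $\limsup\E_nZ_n\le\limsup Z_n$ a.s. For an integrable $\Theta\ge0$, the variable $\Theta^*:=\sup_n\E_n\Theta$ is a.s.\ finite.

\medskip\noindent
\textbf{(B)} \emph{Bounded differences.} If a function $Z$ of $M$ independent variables changes by at most $a$ when one of them is changed, then $\E e^{t(Z-\E Z)}\le e^{t^2Ma^2/8}$ for all real $t$, and $\Var Z\le Ma^2/4$. See Boucheron, Lugosi and Massart (2013), Sections 3.2 and 6.1.

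Now let $\Psi$ be a measurable convex function on $[\X]$ with $|\Psi(\mu)-\Psi(\nu)|\le\sup_B|\mu(B)-\nu(B)|$. Then $\Psi(\e_n)$ is a reverse submartingale under $\p^\infty$ (Manole and Ramdas (2023), Theorem 4). Hence $\E_\p\Psi(\e_n)$ is nonincreasing, and the maximal inequality applied to $e^{t\Psi(\e_n)}$ gives
\begin{equation}\label{eq:max}
\p^\infty\Big\{\sup_{n\ge M}\Psi(\e_n)>\E_\p\Psi(\e_M)+\sqrt{x/(2M)}\Big\}\le e^{-x}\qquad(x>0).
\end{equation}

\medskip\noindent
\textbf{(C)} \emph{Self-bounding functions.} Let $H\ge0$ be a function of independent variables, and let $H_i$ be a function of all of them except the $i$-th. If $0\le H-H_i\le2$ and $\sum_i(H-H_i)\le H$, then
\[
|H-\E H|\le2\sqrt{x\,\E H}+4x/3
\]
with probability at least $1-2e^{-x}$. This is Theorem 6.12 of Boucheron, Lugosi and Massart (2013), applied to $H/2$.

\medskip\noindent
\textbf{(D)} \emph{The law of the iterated logarithm.} Let $S_n$ be the partial sums of i.i.d.\ copies of a centered vector $Z$ in a separable Banach space. If $\E\|Z\|^2<\infty$ and $\E\|S_n\|=o(n\lambda_n)$, then a.s.
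\[
\limsup_n\frac{\|S_n\|}{n\lambda_n}=\sup_{\|\phi\|\le1}\big(2\,\E\phi(Z)^2\big)^{1/2},
\]
where $\phi$ ranges over continuous linear functionals. See Kuelbs (1977), or Chapter 8 of Ledoux and Talagrand (1991).

\section{Main results}\label{sect:main}

The first statement is the conclusion of (A), for empirical processes, without its integrability hypothesis. The classes are allowed to vary with $n$ so that they can absorb both a norming and a truncation.

\begin{thm}\label{thm:transfer}
Let $\F_1\supset\F_2\supset\cdots$ be countable, uniformly bounded classes of Borel functions, and put $Y_n:=n\,\ud_{\F_n}(\rp,\e_n)$. For every prior and every $s\ge1$, $\rho$-a.s.,
\[
\liminf_nY_n\le\liminf_n(\E_nY_n^s)^{1/s}\le\limsup_n(\E_nY_n^s)^{1/s}\le\limsup_nY_n.
\]
\end{thm}

The proof occupies Subsections \ref{sect:stopped} and \ref{sect:ptransfer}. For a fixed class $\F$, put
\[
D_n^\F:=\int\ud_\F(\p,\e_n)\,q_n(\ud\p).
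\]
This is the Wasserstein distance between $q_n$ and $\delta_{\e_n}$ with ground distance $\ud_\F$, and it dominates $\ud_\F(p_{n,1},\e_n)$.

\begin{thm}\label{thm:bounded}
Let $b_n>0$, with $n/b_n$ nondecreasing. For every prior, the following hold $\rho$-a.s.
\begin{enumerate}
\item[(i)] One has
\[
\liminf_nb_n\ud_\F(\rp,\e_n)\le\liminf_nb_nD_n^\F\le\limsup_nb_nD_n^\F\le\limsup_nb_n\ud_\F(\rp,\e_n).
\]
The two upper limits are equal when $\rp$ is an atom of $q$.
\item[(ii)] If $b_n=O(1/\lambda_n)$, the two upper limits are both finite or both infinite.
\item[(iii)] Let $\sigma_W^2(\p):=\sup_{|a_k|\le1}\Var_\p(\sum_ka_k2^{-k}g_k^*)$, so that $\sigma_W\le1/2$. Then, for all $m$,
\[
\limsup_n\frac{\dW(q_n,\delta_{\e_n})}{\lambda_n}\le\sqrt2\,\sigma_W(\rp),\qquad
\limsup_n\frac{\dW(p_{n,m},\e_n^m)}{\lambda_n}\le\sqrt2\,m\,\sigma_W(\rp).
\]
\end{enumerate}
\end{thm}

See Subsection \ref{sect:pbounded} for the proof. By (ii), whether the posterior merges at such a rate is decided by $\rp$ alone, and the choice of prior can neither help nor hinder it. Part (iii) recovers Theorem 3 of CDR with at most half its constants. For that particular distance \eqref{eq:dom} does hold, and the gain comes only from using (D).

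Now consider $\dG$ on a possibly unbounded space. When $\overline\p$ has a finite first moment, put
\[
D_n:=\dG(q_n,\delta_{\e_n})=\E_n[\dG(\rp,\e_n)],\qquad D_{n,m}:=\dG(p_{n,m},\e_n^m),
\]
\[
c_n:=n/b_n,\qquad t_n:=\E_n\big[(|\ob_{n+1}|-c_n)_+\big],\qquad \Lambda:=\limsup_nb_n\dG(\rp,\e_n).
\]

\begin{thm}\label{thm:G}
Let $b_n>0$, with $b_n/\sqrt n$ nonincreasing, and let $\overline\p$ have a finite first moment. Then, $\rho$-a.s.\ on $\{\Lambda<\infty\}$, for all large $n$ and all $m$,
\[
t_n\le D_{n,m}\le D_n\le t_n+\frac{\Lambda+o(1)}{b_n}.
\]
\end{thm}

This is proved in Subsection \ref{sect:pG}. On $\{\Lambda<\infty\}$, the posterior and each predictive distribution therefore merge at rate $1/b_n$ exactly when $b_nt_n$ is bounded. The next theorem identifies the mean measures that guarantee this.

\begin{thm}\label{thm:iff}
Suppose that $b_n/\sqrt n$ is nonincreasing, that $b_n/n^\beta$ is positive and nondecreasing for some $\beta>0$, and that $b_n=O(1/\lambda_n)$. For $\mu\in[\X]$ with a finite first moment, the following are equivalent.
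\begin{enumerate}
\item[(a)] $\sum_n\mu\{|x|>c_n\}<\infty$.
\item[(b)] For every prior with $\overline\p=\mu$, one has $\limsup_nb_nD_n\le\Lambda$, $\rho$-a.s.
\item[(c)] For every prior with $\overline\p=\mu$ under which $\rp$ has at most three support points, one has $\limsup_nb_nD_{n,1}<\infty$, $\rho$-a.s.
\end{enumerate}
\end{thm}

For $b_n=1/\lambda_n$, condition (a) reads $\int|x|^2/\LL|x|\;\mu(\ud x)<\infty$. For $b_n=n^\beta$ with $0<\beta<1/2$, it reads $\int|x|^{1/(1-\beta)}\mu(\ud x)<\infty$. On the real line one obtains the following form of Theorem 4 of CDR.

\begin{cor}\label{cor:line}
Let $\X=\R$ and $\int x^2/\LL|x|\;\overline\p(\ud x)<\infty$. Put $\tilde J:=\int[\tilde F(1-\tilde F)]^{1/2}\ud x$, and let $\Var(\rp)$ be the variance of the p.m.\ $\rp$. Then, $\rho$-a.s.\ on $\{\tilde J<\infty\}$,
\[
\limsup_n\ \sup_m\frac{D_{n,m}}{\lambda_n}\le\limsup_n\frac{D_n}{\lambda_n}\le\sqrt{2\Var(\rp)}\le\sqrt2\,\tilde J .
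\]
The constant $\sqrt{2\Var(\rp)}$ is attained by degenerate priors. The last inequality is strict whenever $\rp$ has more than two support points.
\end{cor}

Both statements are proved in Subsection \ref{sect:piff}. In view of (c), the conclusions of Theorem 4 of CDR hold for all priors with mean measure $\mu$ \emph{if and only if} $\mu$ integrates $x^2/\LL|x|$.

The last theorem concerns the Prokhorov distance. It assumes neither local compactness nor anything about the prior. Put $\pi_n(\p):=\E_\p\dP(\p,\e_n)$.

\begin{thm}\label{thm:P}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every prior, $\rho$-a.s., for all large $n$ and all $m$,
\begin{align}
\dP(q_n,\delta_{\e_n})&\le C_\varepsilon\,\pi_{\lfloor n/3\rfloor}(\rp)+\big(\tfrac12+\varepsilon\big)\ell_n,\label{eq:P1}\\
\dP(p_{n,m},\e_n^m)&\le m\Big[C_\varepsilon\,\pi_{\lfloor n/3\rfloor}(\rp)+\big(\tfrac1{\sqrt2}+\varepsilon\big)\lambda_n\Big].\label{eq:P2}
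\end{align}
In particular, $\rho$-a.s.\ on the event $\{\pi_n(\rp)=o(\lambda_n)\}$,
\begin{equation}\label{eq:P3}
\limsup_n\sqrt{\frac n{\log n}}\,\dP(q_n,\delta_{\e_n})\le\frac12,\qquad
\limsup_n\sqrt{\frac n{\log\log n}}\,\dP(p_{n,m},\e_n^m)\le\frac m{\sqrt2}.
\end{equation}
\end{thm}

The proof is given in Subsections \ref{sect:observable} and \ref{sect:pP}. Under the hypotheses of Theorem 5 of CDR, the event in question has probability one; see Remark \ref{rmk:Pi}. Coin tossing already shows that \eqref{eq:P3} is sharp.

\begin{prop}\label{prop:sharp}
Let $\X=\{0,1\}\subset\R$ and $\theta:=\rp(\{1\})$.
\begin{enumerate}
\item[(i)] If $\theta$ is uniform on $(0,1)$, then $\liminf_n\dP(q_n,\delta_{\e_n})/\ell_n\ge\sqrt{\theta(1-\theta)}$ a.s. Hence no smaller number can replace $1/2$ in \eqref{eq:P3}.
\item[(ii)] If $\theta=1/2$ a.s., then $\limsup_n\dP(p_{n,m},\e_n^m)/\lambda_n$ is a.s.\ positive for every $m$, and equals $1/\sqrt2$ for $m=1$.
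\end{enumerate}
\end{prop}

See Subsection \ref{sect:psharp}. Some comments close the section.

\begin{remark}\label{rmk:Pi}
The functional of CDR is $\Pi_r(\p):=\liminf_k\sum_j[\p(A_{k,j})(1-\p(A_{k,j}))]^{1/r}$, with $r>2$. Here $\{A_{k,j}\}_j$ is a finite partition whose cells have diameter at most $1/k$, except for one cell $A_k^*$, and $A_k^*\downarrow\emptyset$. Coupling within cells gives
\[
\dP(\p,\e_n)\le\frac1k+\p(A_k^*)+\frac12\sum_j|\p(A_{k,j})-\e_n(A_{k,j})|.
\]
Take expectations, bound each term of the sum by its standard deviation, and let $k\to\infty$. The result is $\pi_n(\p)\le\Pi_r(\p)/(2\sqrt n)$. Thus \eqref{eq:P3} holds wherever $\Pi_r(\rp)$ is finite, whether or not it is integrable.
\end{remark}

\begin{remark}
Condition \eqref{eq:dom} fails in simple models with an unknown number of species. Give $\X=\mathbb N$ the discrete distance, so that $\dG$ is total variation. Let $\rp$ be uniform on $\{1,\dots,\tilde K\}$, where $\tilde K\ge2$ and $\E\tilde K^{1/3}=\infty$. At $n=\lfloor\tilde K/2\rfloor$ one has $\dG(\rp,\e_n)\ge1/2$, so \eqref{eq:dom} is false for $b_n=1/\lambda_n$. Nor is $\Pi_r(\rp)$ integrable. Nevertheless, Theorem \ref{thm:bounded} and (D) give $\limsup D_n/\lambda_n\le1/\sqrt2$, and \eqref{eq:P3} holds a.s.
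\end{remark}

\begin{remark}
The first term in \eqref{eq:P1} cannot be omitted. Let $b_n\to\infty$, and apply (A) to the indicators of $\{b_n\dP(\rp,\e_n)>a\}$, with $a$ rational. This gives $\liminf b_n\dP(q_n,\delta_{\e_n})\ge\liminf b_n\dP(\rp,\e_n)$. By (B), $\dP(\rp,\e_n)=\pi_n(\rp)+O(\ell_n)$ a.s. So, if $\pi_n(\rp)$ has exact order $n^{-\alpha}$ with $0<\alpha<1/2$, then $\dP(q_n,\delta_{\e_n})$ has the same exact order, under every prior.
\end{remark}

\begin{remark}
The exponent $s$ in Theorem \ref{thm:transfer} covers Wasserstein distances of every order on $[[\X]]$, with ground distance $\ud_\F$. Wasserstein distances of order greater than one on $[\X]$, which Dolera and Regazzini (2019) also consider, are not induced by a norm. No claim is made about them here.
\end{remark}

\section{Proofs}\label{sect:proofs}

Subsections \ref{sect:stopped} and \ref{sect:observable} contain two estimates for i.i.d.\ observations, whose constants do not depend on the common law. The other subsections derive the results of Section \ref{sect:main}.

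\subsection{A bound for stopped sums}\label{sect:stopped}

In the setting of Theorem \ref{thm:transfer}, write $\|\nu\|_j:=\sup_{f\in\F_j}|\nu(f)|$ for a finite signed measure $\nu$. These seminorms are nonincreasing in $j$. After rescaling, assume that $\|\delta_x-\delta_y\|_1\le1$ for all $x,y$. Fix $\p\in[\X]$ and put
\[
S_j':=j(\e_j'-\p),\qquad S_j'':=j(\e_j''-\p),\qquad V_j:=S_j'-S_j'',\qquad
\tau_K:=\inf\{j\ge1:\|V_j\|_j>K\},
\]
with $S_0'=S_0''=V_0=0$. Neither $V_j$ nor $\tau_K$ depends on $\p$.

The next lemma is akin to the inequalities of Klass (1988) for randomly stopped sums. Its first step is the first passage argument of Hoffmann-J{\o}rgensen (1974).

\begin{lem}\label{lem:stop}
For each $s\ge1$ there is a constant $C_s$ such that, for all $\p\in[\X]$ and $K\ge1$,
\[
\Big(\E_\p\sup_{1\le j<\tau_K}\|S_j'\|_j^s\Big)^{1/s}\le C_sK.
\]
The same holds for $S''$.
\end{lem}

\begin{proof}
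Throughout, the supremum of the empty set is zero. For $0\le u\le v\le\infty$ with $u$ finite, put
\[
M(u,v):=\sup_{u<j\le v}\|V_j-V_u\|_j,\qquad M'(u,v):=\sup_{u<j\le v}\|S_j'-S_u'\|_j.
\]
These variables depend only on the pairs $(\ob_{2j-1},\ob_{2j})$ with $u<j\le v$. Conditioning on the odd-numbered observations and using Jensen's inequality gives $\E_\p M'(u,v)^s\le\E_\p M(u,v)^s$.

Call $(u,v)$ \emph{short} if $\p^\infty\{M(u,v)>2K\}\le1/2$. Suppose that $(u,v)$ is short, and let $t\ge0$. If $i$ is the first index in $(u,v]$ with $\|V_i-V_u\|_i>t$, the monotonicity of the seminorms gives
\[
M(u,v)\le t+1+M(i,v).
\]
For each fixed $i$, the variable $M(i,v)$ is independent of the event that $i$ is this first index. Also $M(i,v)\le2M(u,v)$, so $M(i,v)$ exceeds $4K$ with probability at most $1/2$. Summing over $i$,
\[
\p^\infty\{M(u,v)>t+5K\}\le\tfrac12\,\p^\infty\{M(u,v)>t\}.
\]
Therefore $\|M(u,v)\|_{L^s}\le C_s'K$ for every short pair, with $C_s'$ depending only on $s$.

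Put $u_0:=0$. Given a finite $u_l$, let $u_{l+1}$ be the least integer $v>u_l$ such that $(u_l,v)$ is not short. If there is none, put $u_{l+1}:=\infty$ and end the construction. In the first case $(u_l,u_{l+1}-1)$ is short and $M(u_l,u_{l+1})\le M(u_l,u_{l+1}-1)+1$. In the second, $(u_l,\infty)$ is short by monotone convergence. In both cases,
\[
\|M'(u_l,u_{l+1})\|_{L^s}\le(C_s'+1)K.
\]

If $u_l$ is finite and $\tau_K>u_l$, then $M(u_i,u_{i+1})\le2K$ for every $i<l$. These $l$ events are independent, and each has probability less than $1/2$. Hence $\p^\infty\{\tau_K>u_l\}\le2^{-l}$. Finally,
\[
\sup_{1\le j<\tau_K}\|S_j'\|_j\le\sum_{l:\,u_l<\infty}\one\{\tau_K>u_l\}\,M'(u_l,u_{l+1}),
\]
and the two factors in each term are independent. By Minkowski's inequality, the $L^s$ norm of the sum is at most $(C_s'+1)K\sum_l2^{-l/s}$. The statement for $S''$ follows by symmetry.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}\label{sect:ptransfer}

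The first inequality is contained in (A). For the last, fix an integer $K\ge1$ and put
\[
Z_n:=Y_n^s\,\one\{\tau_K>\lfloor n/2\rfloor\}.
\]
Under $\p^\infty$ one has $Y_1\le1$ and, for $j=\lfloor n/2\rfloor\ge1$, $Y_n\le\|S_j'\|_j+\|S_j''\|_j+1$. By Lemma \ref{lem:stop}, $\E_\p\sup_nZ_n$ is bounded uniformly in $\p$. So $\sup_nZ_n$ is $\rho$-integrable for every prior, and (A) gives
\[
\limsup_n\E_nZ_n\le\limsup_nY_n^s.
\]
The indicator in $Z_n$ is a function of $\ob_1,\dots,\ob_n$. Hence $\E_nZ_n=\E_nY_n^s$ on $\{\tau_K=\infty\}$, and the desired inequality holds a.s.\ on $G:=\bigcup_K\{\tau_K=\infty\}$.

It remains to show that $\{\sup_nY_n<\infty\}$ is contained in $G$ up to a null set, since elsewhere the right-hand side is infinite. Fix $\p$. The event $\{\sup_nn\|\e_n-\p\|_n<\infty\}$ is a tail event, so its $\p^\infty$-probability is zero or one. If it is one, the same is true for the odd and the even subsequence, each of which has law $\p^\infty$. Then $\sup_j\|V_j\|_j<\infty$ a.s., that is, $\p^\infty(G)=1$. Integration with respect to $q$ completes the proof.

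\subsection{Proof of Theorem \ref{thm:bounded}}\label{sect:pbounded}

(i) Apply Theorem \ref{thm:transfer} to $\F_n:=\{b_kf/k:f\in\F,\ k\ge n\}$, for which $Y_n=b_n\ud_\F(\rp,\e_n)$. If $\p_0$ is an atom of $q$, martingale convergence gives $q_n(\{\p_0\})\to1$ a.s.\ on $\{\rp=\p_0\}$. Equality of the upper limits then follows from $D_n^\F\ge q_n(\{\p_0\})\,\ud_\F(\p_0,\e_n)$.

(ii) Put $\Delta_N:=\ud_\F(\e_N',\e_N'')$ and $a_N:=\E_\p\ud_\F(\p,\e_N)$. Jensen's inequality and the triangle inequality give $a_{2N}\le a_N\le\E_\p\Delta_N\le2a_N\le4a_{2N}$. By (B) and \eqref{eq:max}, the variable
\[
U_N:=\max\Big\{0,\ \Delta_N-4\,\ud_\F(\rp,\e_{2N}),\ \sup_{n\ge2N}\ud_\F(\rp,\e_n)-\Delta_N\Big\}
\]
satisfies $\rho\{U_N>C\sqrt{x/N}\}\le3e^{-x}$, where $C$ depends only on the uniform bound on $\F$. Put $\Theta:=\sup_kU_{2^k}/\lambda_{2^k}$. Then $\rho\{\Theta>C\sqrt y\}\le3\sum_k\exp(-y\LL2^k)=O(e^{-y})$ for $y\ge2$, so $\Theta$ is integrable.

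Let $N=2^k$. Applying $\E_{2N}$ to $\Delta_N\le4\ud_\F(\rp,\e_{2N})+\Theta\lambda_N$ gives $\Delta_N\le4D_{2N}^\F+\Theta^*\lambda_N$. For $2N\le n\le4N$ one has $b_n\le2b_{2N}\le4b_N$, and so
\[
b_n\ud_\F(\rp,\e_n)\le8\,b_{2N}D_{2N}^\F+4(\Theta+\Theta^*)\,b_N\lambda_N.
\]
Thus the left-hand side is bounded if $b_nD_n^\F$ is. The converse is part of (i).

(iii) Apply (D), under $\p^\infty$, to the bounded vector $Z=(2^{-k}[g_k^*(\ob_1)-\p(g_k^*)])_k$ in the space of summable sequences. Here $\|S_n\|=n\,\dW(\p,\e_n)$ and $\E_\p\|S_n\|\le\sqrt n/2$. It follows that $\limsup\dW(\rp,\e_n)/\lambda_n=\sqrt2\,\sigma_W(\rp)$ a.s. Now use (i) and \eqref{eq:W}.

\subsection{Proof of Theorem \ref{thm:G}}\label{sect:pG}

Put $h_n(x):=(|x|-c_n)_+$, so that $t_n=\E_n[\rp(h_n)]$. Note that $c_n/\sqrt n$ is nondecreasing.

First, $\e_n(h_n)=0$ for all large $n$, a.s.\ on $\{\Lambda<\infty\}$. Indeed, fix $\p$ with $\p^\infty\{\Lambda<\infty\}>0$. On that event $\sum_{i\le n}(|\ob_i|-\E_\p|\ob_1|)=O(c_n)$, and hence $|\ob_n|=O(c_n)$. By the second Borel--Cantelli lemma, $\sum_n\p\{|x|>Kc_n\}<\infty$ for some positive integer $K$. Since $c_{K^2n}\ge Kc_n$, also $\sum_n\p\{|x|>c_n\}<\infty$. So $|\ob_n|\le c_n$ eventually. As $c_n\uparrow\infty$, this gives $\max_{i\le n}|\ob_i|\le c_n$ eventually, which is the claim.

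The function $m^{-1}\sum_ih_n(x_i)$ is $1$-Lipschitz for the distance adopted on $\X^m$. Therefore $D_{n,m}\ge t_n-\e_n(h_n)$, which proves the first inequality.

The second inequality is due to CDR, and holds for all $n$ without any condition on $\Lambda$. Here is a short argument. If $H$ is $1$-Lipschitz on $\X^m$ and $\gamma$ couples $\p$ with $\e_n$, then
\[
|\p^m(H)-\e_n^m(H)|\le\int\frac1m\sum_i\ud(x_i,y_i)\,\ud\gamma^m=\int\ud(x,y)\,\ud\gamma.
\]
Minimize over $\gamma$, integrate with respect to $q_n$, and maximize over $H$.

For the third inequality, let $\mathcal C_n$ be the class of $(1/c_n)$-Lipschitz functions with values in $[-1,1]$. These classes decrease with $n$. By separability and equicontinuity, $\mathcal C_n$ has a countable subclass $\mathcal G_n$ that is sequentially dense for pointwise convergence. Put $\F_n:=\bigcup_{k\ge n}\mathcal G_k$, so that $Y_n=n\sup_{f\in\mathcal C_n}|\e_n(f)-\rp(f)|$.

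Let $f$ be $1$-Lipschitz with $f(x_0)=0$. Its truncation at the levels $\pm c_n$ belongs to $c_n\mathcal C_n$ and differs from $f$ by at most $h_n$. Hence
\[
Y_n\le b_n\dG(\rp,\e_n)\le Y_n+b_n\rp(h_n)+b_n\e_n(h_n).
\]
Apply $\E_n$ to the right-hand inequality. On $\{\Lambda<\infty\}$ this gives $b_n(D_n-t_n)\le\E_nY_n$ for large $n$. By Theorem \ref{thm:transfer} and the left-hand inequality, $\limsup\E_nY_n\le\Lambda$.

\subsection{Proof of Theorem \ref{thm:iff} and Corollary \ref{cor:line}}\label{sect:piff}

\emph{(a) implies (b).} The sequence $b_n$ is nondecreasing. So, for $2^k\le n<2^{k+1}$,
\[
b_n\rp(h_n)\le\Theta_k:=b_{2^{k+1}}\int|x|\,\one\{|x|>c_{2^k}\}\,\rp(\ud x).
\]
Given $x$ with $|x|>c_1$, let $K$ be the largest $k$ such that $c_{2^k}<|x|$. Then
\[
\sum_{k\le K}b_{2^{k+1}}|x|\le\frac{b_{2^{K+1}}c_{2^{K+1}}}{1-2^{-\beta}}
=\frac{2^{K+1}}{1-2^{-\beta}}\le\frac{2\,\#\{n:c_n<|x|\}}{1-2^{-\beta}}.
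\]
By (a), $\sum_k\Theta_k$ is integrable. Thus $b_n\rp(h_n)$ tends to zero and has an integrable supremum. By (A), $b_nt_n\to0$ a.s., and Theorem \ref{thm:G} gives (b).

\medskip\noindent
\emph{(b) implies (c).} If $\rp$ has finite support, then $\Lambda<\infty$ by the ordinary law of the iterated logarithm. Moreover, $D_{n,1}\le D_n$.

\medskip\noindent
\emph{(c) implies (a).} Suppose that (a) fails. The aim is to build a prior under which, at infinitely many times, the data have not yet excluded a rare and very distant value.

Put $A_j:=\{c_{2^j}<|x|\le c_{2^{j+1}}\}$, so that $\sum_j2^j\mu(A_j)=\infty$. Fix two of these sets, $A'$ and $A''$, of positive measure. Among the other indices $j$ with $\mu(A_j)>0$, choose disjoint finite sets $J_1,J_2,\dots$ such that
\[
\min J_i\ge8i,\qquad\sum_{j\in J_i}n_j\,\mu(A_j)\ge1,\qquad\text{where } n_j:=2^{j-4i}\ \text{ for } j\in J_i.
\]
For each $i$, split $(0,1)$ into intervals $I_j$, $j\in J_i$, of lengths $|I_j|\le n_j\mu(A_j)$. Let $j(i,\theta)$ be the index in $J_i$ whose interval contains $\theta$.

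Draw independently $\theta$ uniformly from $(0,1)$, $x'$ from $\mu(\cdot\mid A')$, $x''$ from $\mu(\cdot\mid A'')$, and an integer $\iota\ge0$ that equals $i$ with probability $2^{-i-1}$. Put $\p_0:=\theta\delta_{x'}+(1-\theta)\delta_{x''}$. If $\iota=0$, let $\p:=\p_0$. Otherwise put $j:=j(\iota,\theta)$, draw $y$ from $\mu(\cdot\mid A_j)$, and let
\[
\p:=(1-1/n_j)\,\p_0+\delta_y/n_j.
\]
Denote the law of $\p$ by $q'$ and its mean measure by $\nu$. With $\kappa:=\min\{\mu(A'),\mu(A'')\}$,
\[
\nu\le\mu(\cdot\mid A')+\mu(\cdot\mid A'')+\sum_i\sum_{j\in J_i}\frac{|I_j|}{n_j}\,\mu(\cdot\mid A_j)\le\frac\mu\kappa.
\]
Let $q$ be the sum of $\kappa q'$ and of the image of $\mu-\kappa\nu$ under $z\mapsto\delta_z$. This prior has mean measure $\mu$, and $\rp$ has at most three support points.

Work on the event, of probability $\kappa/2$, that $\rp$ comes from $q'$ with $\iota=0$. For large $n$, the sample consists of $k_n\ge1$ copies of $x'$ and $n-k_n\ge1$ copies of $x''$. It therefore excludes the point masses and reveals $x'$ and $x''$. The posterior density of $(\theta,\iota)$ at $(t,i)$ is proportional to
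\[
2^{-i-1}\,t^{k_n}(1-t)^{n-k_n}\,(1-1/n_{j(i,t)})^n,
\]
where the last factor is read as $1$ if $i=0$. Let $B_n$ be the beta law with parameters $k_n+1$ and $n-k_n+1$. For $j\in J_i$ and $n=n_j$, the posterior probability of $\{\iota=i,\ \theta\in I_j\}$ is at least $2^{-i-3}B_n(I_j)$, because $(1-1/n)^n\ge1/4$.

Since $n_j\ge2^{j/2}$, the series $\sum_jn_j^{-1/4}$ converges. By the Borel--Cantelli lemma, a.s.\ for all large $i$, the interval $I_j$ with $j=j(i,\theta)$ contains $[\theta-n_j^{-1/4},\theta+n_j^{-1/4}]$. The law $B_n$ has mean $\theta+O(\lambda_n)$ a.s.\ and variance at most $1/n$. By Chebyshev's inequality, $B_{n_j}(I_j)\ge1/2$ for all large $i$.

Every $\p$ that arises from $\{\iota=i,\ \theta\in I_j\}$ satisfies, at $n=n_j$,
\[
\p(h_n)\ge\frac{c_{2^j}-c_n}n\ge\frac{4^i-1}{b_n}.
\]
Consequently $b_nt_n\ge2^{-i-4}(4^i-1)$ at $n=n_{j(i,\theta)}$, for all large $i$. As $\Lambda<\infty$, Theorem \ref{thm:G} gives $\limsup b_nD_{n,1}=\infty$ with probability at least $\kappa/2$. So (c) fails, and Theorem \ref{thm:iff} is proved.

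\medskip
For the corollary, note that $b_n=1/\lambda_n$ meets the hypotheses of Theorem \ref{thm:iff} with $\beta=1/4$, and that $\#\{n:c_n<t\}\sim t^2/\LL t$. So (b) holds, and it remains to compute $\Lambda$. This is done in $L^1(\R)$, following the approach of del Barrio, Gin\'e and Matr\'an (1999).

Let $\p$ have distribution function $F$, with $J:=\int[F(1-F)]^{1/2}\ud x<\infty$, and put $Z(x):=\one\{\ob_1\le x\}-F(x)$. By Minkowski's inequality, $\E_\p\|Z\|^2\le J^2$ and $\E_\p\|S_n\|\le\sqrt n\,J$. Also $\|S_n\|=n\,\dG(\p,\e_n)$. The variables $\phi(Z)$ with $\|\phi\|\le1$ are exactly the variables $f(\ob_1)-\p(f)$ with $f$ a $1$-Lipschitz function. Their variance $\frac12\E_\p[f(\ob_1)-f(\ob_2)]^2$ is largest for $f(x)=x$. By (D), $\Lambda=\sqrt{2\Var(\rp)}$ a.s.\ on $\{\tilde J<\infty\}$.

For a degenerate prior, $D_n=D_{n,1}=\dG(\rp,\e_n)$, so this constant is attained. Finally, by the Cauchy--Schwarz inequality,
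\[
\Var(\p)=\iint\E_\p[Z(x)Z(y)]\,\ud x\,\ud y\le J^2.
\]
The pointwise inequality is strict where $0<F(x)<F(y)<1$. Such pairs have positive measure if $\p$ has more than two support points.

\subsection{An observable bound for the Prokhorov distance}\label{sect:observable}

The distance $\dP(q_n,\delta_{\e_n})$ is a posterior quantile of vanishing level, so Theorem \ref{thm:transfer} does not suffice. One needs a statistic that bounds $\E_\p T_r(\p,\e_n)$ and whose own fluctuations are too small to affect the constants. The one below adapts the empirical Rademacher bounds of Koltchinskii (2001) and Bartlett, Boucheron and Lugosi (2002). It carries a negative offset, a device used for another purpose by Liang, Rakhlin and Sridharan (2015).

Fix an integer $L\ge6$. For $r>0$ put
\[
\Phi_r(\mu,\nu):=\sup_f\Big[\mu(f)-\nu(f)-\frac1L(\mu+\nu)(g_f)\Big],\qquad g_f:=\one\{0<f<1\},
\]
where $f$ ranges over the $[0,1]$-valued functions with Lipschitz constant at most $1/(Lr)$.

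\begin{lem}\label{lem:Phi}
One has $\ T_{(L+2)r}-\frac2LT_r\le\Phi_r\le T_r$.
\end{lem}

\begin{proof}
If $\ud(x,y)\le r$, then $|f(x)-f(y)|\le1/L<1$. In that case either $f(x)=f(y)$ or one of the two values lies in $(0,1)$. Hence, for all $x$ and $y$,
\[
f(x)-f(y)-\frac{g_f(x)+g_f(y)}L\le\one\{\ud(x,y)>r\}.
\]
Integration with respect to an optimal coupling in \eqref{eq:T} gives $\Phi_r\le T_r$.

Since $\Phi_r\ge0$, for the other inequality it suffices to consider a closed set $B$ with $\mu(B)>\nu(B^{(L+2)r})$. Put $A:=B^{(L+1)r}\setminus B^r$. Then
\begin{align*}
\nu(A)&\le\nu(B^{(L+2)r})-\nu(B^r)\le\mu(B)-\nu(B^r)\le T_r,\\
\mu(A)&\le\mu(B^{(L+1)r})-\mu(B)\le\mu(B^{(L+1)r})-\nu(B^{(L+2)r})\le T_r.
\end{align*}
Let $f$ be the truncation to $[0,1]$ of $[(L+1)r-\ud(\cdot,B)]/(Lr)$. Then $g_f\le\one_A$, and
\[
\mu(B)-\nu(B^{(L+2)r})\le\mu(f)-\nu(f)\le\Phi_r+\tfrac2LT_r.\qedhere
\]
\end{proof}

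For $\sigma\in\{-1,1\}^N$, let $\e'_{N,\sigma}$ and $\e''_{N,\sigma}$ be obtained from $\e_N'$ and $\e_N''$ by exchanging $\ob_{2i-1}$ with $\ob_{2i}$ whenever $\sigma_i=-1$. Define
\[
W_{N,r}:=2^{-N}\sum_\sigma\Phi_r(\e'_{N,\sigma},\e''_{N,\sigma})+\frac2L\,T_r(\e_N',\e_N'').
\]
This is a Borel function of $\ob_1,\dots,\ob_{2N}$. Indeed, by Lipschitz extension, each term $\Phi_r$ is a maximum over the admissible values of $f$ at the sample points, and is upper semicontinuous in those points. Put also
\[
\mathcal R_N:=\{2^j/\sqrt N:j=0,1,\dots\},\qquad
\varphi_N(x):=4\sqrt{\frac x{LN}}+\frac{4x}N,\qquad
\psi_N(x):=\frac12\sqrt{\frac xN}+2\varphi_N(x).
\]

\begin{lem}\label{lem:W}
Let $\p\in[\X]$, $N\ge1$ and $x>0$. With $\p^\infty$-probability at least $1-5e^{-x}$, for all $r\in\mathcal R_N$ and all $n\ge2N$,
\begin{align}
T_{(L+2)r}(\p,\e_n)&\le2W_{N,r}+13r+\psi_N(x),\label{eq:WA}\\
W_{N,r}&\le2\,\E_\p T_r(\e_N',\e_N'')+6r+\varphi_N(x).\label{eq:WB}
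\end{align}
\end{lem}

\begin{proof}
Fix $r$ and put $w:=\E_\p W_{N,r}$. The exchanges do not alter the law of the sample. By (B), Jensen's inequality and Lemma \ref{lem:Phi},
\begin{equation}\label{eq:w}
\E_\p T_{(L+2)r}(\p,\e_{2N})\le\E_\p T_{(L+2)r}(\e_N',\e_N'')\le w\le\tfrac43\,\E_\p T_r(\e_N',\e_N'').
\end{equation}

Write $(z_i,z_i'):=(\ob_{2i-1},\ob_{2i})$ and $H:=NW_{N,r}+4N/L$. Then $H=2^{-N}\sum_\sigma\sup_{f,B}\sum_{i\le N}\zeta_i$, where
\[
\zeta_i:=\sigma_i[f(z_i)-f(z_i')]+\frac{2-g_f(z_i)-g_f(z_i')}L+\frac2L\big[1+\one_B(z_i)-\one_{B^r}(z_i')\big].
\]
Define $H_i$ in the same way, with $\zeta_i$ omitted from the sum. The hypotheses of (C) hold for the following reasons.
\begin{itemize}
\item Since $\zeta_i\le1+6/L\le2$, one has $H-H_i\le2$.
\item The average of $\zeta_i$ over $\sigma_i$ is nonnegative. Moving this average inside the supremum gives $H\ge H_i$.
\item The identity $\sum_i\sum_{k\ne i}\zeta_k=(N-1)\sum_k\zeta_k$ gives $\sum_iH_i\ge(N-1)H$.
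\end{itemize}
So, with probability at least $1-2e^{-x}$,
\[
|W_{N,r}-w|\le2\sqrt{\frac{x(w+4/L)}N}+\frac{4x}{3N}\le\frac w2+\varphi_N(x).
\]
On this event $w\le2W_{N,r}+2\varphi_N(x)$ and $W_{N,r}\le\frac32w+\varphi_N(x)$. Moreover, by \eqref{eq:max} and \eqref{eq:w}, with probability at least $1-e^{-x}$,
\[
\sup_{n\ge2N}T_{(L+2)r}(\p,\e_n)\le w+\tfrac12\sqrt{x/N}.
\]

Use these bounds at $r=2^j/\sqrt N$, with $x+j$ in place of $x$. The exceptional probabilities sum to at most $3e^{-x}\sum_je^{-j}\le5e^{-x}$. Both $j/N$ and $\sqrt{j/N}$ are at most $r$. Hence $\varphi_N(x+j)\le\varphi_N(x)+6r$ and $\sqrt{(x+j)/N}\le\sqrt{x/N}+r$. Together with \eqref{eq:w}, this gives \eqref{eq:WA} and \eqref{eq:WB}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:P}}\label{sect:pP}

Put $N_k:=\lceil(1+1/L)^k\rceil$ for $k\ge1$, $x_N:=(1+1/L)\LL N$, $y_N:=(1/2+1/L)\log N$, and
\[
Q_N:=\sup_{r\in\mathcal R_N}\ \sup_{n\ge2N}\big[T_{(L+2)r}(\rp,\e_n)-2W_{N,r}-13r\big].
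\]

\emph{Step 1: the posterior is controlled by the statistic.}
By \eqref{eq:WA}, $\rho\{Q_N>\psi_N(x)\}\le5e^{-x}$ for every prior. The derivative of $\psi_N$ is at most $10/\sqrt N$ on $[1,\infty)$, so
\[
\E\big(Q_N-\psi_N(x_N)\big)_+\le50\,e^{-x_N}/\sqrt N.
\]
Both $\sum_ke^{-x_{N_k}}$ and $\sum_k\sqrt{N_k}\,e^{-y_{N_k}}$ converge. Therefore
\[
\Theta:=\sum_k\sqrt{N_k}\,\Big[\one\{Q_{N_k}>\psi_{N_k}(y_{N_k})\}+\big(Q_{N_k}-\psi_{N_k}(x_{N_k})\big)_+\Big]
\]
is integrable. The statistic $W_{N,r}$ is known at time $2N$. So, a.s., for all $N=N_k$, $n\ge2N$ and $r\in\mathcal R_N$,
\begin{align}
q_n\big\{\p:T_{(L+2)r}(\p,\e_n)>2W_{N,r}+13r+\psi_N(y_N)\big\}&\le\Theta^*/\sqrt N,\label{eq:quant}\\
\int T_{(L+2)r}(\p,\e_n)\,q_n(\ud\p)&\le2W_{N,r}+13r+\psi_N(x_N)+\Theta^*/\sqrt N.\label{eq:mean}
\end{align}
These countably many inequalities hold simultaneously. One may therefore choose $r$ as a function of $\rp$.

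\medskip\noindent
\emph{Step 2: the statistic is controlled by the directing measure.}
For large $n$, take $N=N_k$ with $2N_k\le n<2N_{k+1}$, and put $M:=\lfloor n/3\rfloor$. Then $\limsup n/N\le2(1+1/L)<3$, so $M\le N$ eventually. Condition on $\rp=\p$, and let $r$ be the least element of $\mathcal R_N$ that exceeds $4\pi_M(\p)$. Then
\[
r\le8\pi_M(\p)+1/\sqrt N.
\]
By Markov's inequality and \eqref{eq:PT}, $T_{r/2}(\p,\e_M)\le r/2$ with probability greater than $1/2$. A mean differs from a median by at most the standard deviation, which here is at most $1/(2\sqrt M)$ by (B). Hence
\[
\E_\p T_r(\e_N',\e_N'')\le2\,\E_\p T_{r/2}(\p,\e_N)\le2\,\E_\p T_{r/2}(\p,\e_M)\le r+1/\sqrt M.
\]
By the Borel--Cantelli lemma, a.s.\ for all large $k$, \eqref{eq:WB} holds with $x=x_N$ at every radius in $\mathcal R_N$. So, for all large $n$,
\begin{equation}\label{eq:stat}
2W_{N,r}+13r\le29r+4/\sqrt M+2\varphi_N(x_N).
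\end{equation}

\medskip\noindent
\emph{Step 3: conclusion.}
Combine \eqref{eq:quant} and \eqref{eq:stat} with \eqref{eq:PT}, used first on $[\X]$ and then on $[[\X]]$. This gives, a.s.,
\[
\dP(q_n,\delta_{\e_n})\le8(L+29)\,\pi_M(\rp)+\psi_N(y_N)+O(\lambda_n).
\]

For the predictive distribution put $R:=(L+2)r$, and draw $m$ independent pairs from an optimal coupling of $\p$ and $\e_n$ in \eqref{eq:T}. With probability at least $1-mT_R(\p,\e_n)$, the two points of every pair are within distance $R$. The two resulting empirical measures are then within Prokhorov distance $R$. Thus
\[
\p^m(B)-\e_n^m(B^R)\le m\,T_R(\p,\e_n)
\]
for every set $B$ that is closed for the distance adopted on $\X^m$. Integrate with respect to $q_n$, and use \eqref{eq:PT}, \eqref{eq:mean} and \eqref{eq:stat}:
\[
\dP(p_{n,m},\e_n^m)\le m\Big[8(L+29)\,\pi_M(\rp)+\psi_N(x_N)+2\varphi_N(x_N)+O(n^{-1/2})\Big],
\]
where the remainder does not depend on $m$. Finally,
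\begin{align*}
\limsup_n\frac{\psi_N(y_N)}{\ell_n}&\le\Big(\frac12+\frac8{\sqrt L}\Big)\Big(1+\frac2L\Big),\\
\limsup_n\frac{\psi_N(x_N)+2\varphi_N(x_N)}{\lambda_n}&\le\sqrt2\,\Big(\frac12+\frac{16}{\sqrt L}\Big)\Big(1+\frac1L\Big).
\end{align*}
Choose $L$ so large that these bounds are less than $1/2+\varepsilon$ and $1/\sqrt2+\varepsilon$, respectively. This proves \eqref{eq:P1} and \eqref{eq:P2} with $C_\varepsilon=8(L+29)$. Letting $\varepsilon$ tend to zero along a sequence gives \eqref{eq:P3}.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{sect:psharp}

The Prokhorov distance between two Bernoulli laws is the absolute difference of their parameters. Put $\theta_n:=\e_n(\{1\})$.

(i) The posterior density of the parameter is $u_n(t)=u_n(\theta_n)\exp\{-n\,\mathrm{KL}(\theta_n,t)\}$, where $\mathrm{KL}$ is the Kullback--Leibler divergence between Bernoulli laws. Pinsker's inequality $\mathrm{KL}(\theta_n,t)\ge2(t-\theta_n)^2$ gives $u_n(\theta_n)\ge\sqrt{2n/\pi}$.

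Let $0<a<\sqrt{\theta(1-\theta)}$, and put $\alpha:=a^2/[2\theta(1-\theta)]<1/2$. On the interval $[\theta_n+a\ell_n,\ \theta_n+a\ell_n+n^{-1/2}]$, Taylor's formula gives $n\,\mathrm{KL}(\theta_n,t)=(\alpha+o(1))\log n$ uniformly. So this interval has posterior mass at least $n^{-\alpha+o(1)}$, which eventually exceeds $a\ell_n$. All its points are at distance at least $a\ell_n$ from $\theta_n$. Hence $\dP(q_n,\delta_{\e_n})\ge a\ell_n$ for large $n$.

(ii) Distinct empirical measures of $m$ points are at distance at least $1/m$. Considering the outcome $(1,\dots,1)$ gives
\[
\dP(p_{n,m},\e_n^m)\ge\min\{1/m,\ |\theta_n^m-2^{-m}|\},
\]
with equality for $m=1$. Both claims follow from the law of the iterated logarithm for a fair coin.

\begin{thebibliography}{99}

\bibitem{dBGM} del \textsc{Barrio, E.}, \textsc{Gin\'e, E.} and \textsc{Matr\'an, C.} (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} \textbf{27} 1009--1071.

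\bibitem{BBL} \textsc{Bartlett, P.L.}, \textsc{Boucheron, S.} and \textsc{Lugosi, G.} (2002). Model selection and error estimation. \emph{Machine Learning} \textbf{48} 85--113.

\bibitem{BCPR} \textsc{Berti, P.}, \textsc{Crimaldi, I.}, \textsc{Pratelli, L.} and \textsc{Rigo, P.} (2009). Rate of convergence of predictive distributions for dependent data. \emph{Bernoulli} \textbf{15} 1351--1367.

\bibitem{BPR} \textsc{Berti, P.}, \textsc{Pratelli, L.} and \textsc{Rigo, P.} (2018). Asymptotic predictive inference with exchangeable data. \emph{Braz. J. Probab. Stat.} \textbf{32} 815--833.

\bibitem{BD} \textsc{Blackwell, D.} and \textsc{Dubins, L.E.} (1962). Merging of opinions with increasing information. \emph{Ann. Math. Statist.} \textbf{33} 882--886.

\bibitem{BLM} \textsc{Boucheron, S.}, \textsc{Lugosi, G.} and \textsc{Massart, P.} (2013). \emph{Concentration Inequalities}. Oxford University Press, Oxford.

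\bibitem{CDR} \textsc{Cifarelli, D.M.}, \textsc{Dolera, E.} and \textsc{Regazzini, E.} (2016). Frequentistic approximations to Bayesian prevision of exchangeable random elements. \emph{Internat. J. Approx. Reason.} \textbf{78} 138--152. arXiv:1602.01269.

\bibitem{DR} \textsc{Dolera, E.} and \textsc{Regazzini, E.} (2019). Uniform rates of the Glivenko--Cantelli convergence and their use in approximating Bayesian inferences. \emph{Bernoulli} \textbf{25} 2982--3015. arXiv:1712.07361.

\bibitem{Doob} \textsc{Doob, J.L.} (1949). Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications} 23--27. CNRS, Paris.

\bibitem{Dudley} \textsc{Dudley, R.M.} (2002). \emph{Real Analysis and Probability}. Cambridge University Press, Cambridge.

\bibitem{dF} de \textsc{Finetti, B.} (1937). La pr\'evision: ses lois logiques, ses sources subjectives. \emph{Ann. Inst. H. Poincar\'e} \textbf{7} 1--68.

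\bibitem{HJ} \textsc{Hoffmann-J{\o}rgensen, J.} (1974). Sums of independent Banach space valued random variables. \emph{Studia Math.} \textbf{52} 159--186.

\bibitem{Klass} \textsc{Klass, M.J.} (1988). A best possible improvement of Wald's equation. \emph{Ann. Probab.} \textbf{16} 840--853.

\bibitem{Kol} \textsc{Koltchinskii, V.} (2001). Rademacher penalties and structural risk minimization. \emph{IEEE Trans. Inform. Theory} \textbf{47} 1902--1914.

\bibitem{Kuelbs} \textsc{Kuelbs, J.} (1977). Kolmogorov's law of the iterated logarithm for Banach space valued random variables. \emph{Illinois J. Math.} \textbf{21} 784--800.

\bibitem{LT} \textsc{Ledoux, M.} and \textsc{Talagrand, M.} (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.

\bibitem{LRS} \textsc{Liang, T.}, \textsc{Rakhlin, A.} and \textsc{Sridharan, K.} (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. Mach. Learn. Res.} \textbf{40} 1260--1285.

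\bibitem{MR} \textsc{Manole, T.} and \textsc{Ramdas, A.} (2023). Martingale methods for sequential estimation of convex functionals and divergences. \emph{IEEE Trans. Inform. Theory} \textbf{69} 4641--4658. arXiv:2103.09267.

\end{thebibliography}
\end{document}
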